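\documentclass[abstract,fontsize=10pt,DIV=13]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fin}{\hfill$\bullet$}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Law for Overcoming Local Extrema by Momentum in Extremum Seeking with Double Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much momentum helps an extremum seeking system to pass local extrema. The objective is the sum of a well-behaved trend and an arbitrary smooth ripple of height at most $h$. Local averaging by a dither of amplitude $a$ cannot, in general, remove the resulting local extrema unless $a$ is at least of order $h$. We show that two known double integrator schemes work far below this level, where the gradient flow of the averaged objective can be stuck everywhere. To this end, we estimate the volume of the set of initial states for which semi-global practical stability fails. It is 1)~$O(h^{1/2})$ for the classical steady-state optimization scheme, however small $a$ is, and 2)~$O(h^2a^{-3/2})$ for source seeking with a planar point mass. In the plane, momentum therefore lowers the sufficient amplitude from $a\gg h$ to $a\gg h^{4/3}$. Both bounds are attained up to constants, the second one for $h^{4/3-\alpha}\le a\ll h$ with any $\alpha>0$. The key estimate holds for the heavy ball equation in every dimension.
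\end{abstract}

\section{Introduction}

An extremum seeking controller has to find the best operating point of a plant from output measurements alone. Stability of the classical scheme was proved locally in \cite{Krstic2000}, and semi-globally in \cite{Tan2006} for objectives whose maximizer is the only critical point.

When there are local extrema, the usual remedy is a large dither. In \cite{Tan2009}, the amplitude starts large and is slowly reduced. The results of \cite{Mimmo2022} cover scalar costs within a distance $h$ of a strictly quasi-convex function, provided that the amplitude is large enough relative to $h$. The mechanism is now well understood: suitable schemes follow the gradient of a local average of the objective, and this average may have no spurious extrema \cite{Suttner2024}, \cite{Williams2026}.

Suttner, Ebenbauer, and Dashkovskiy \cite{SED} showed that two schemes with double integrators behave like a heavy ball on such a local average. They point to momentum as a second means of passing local extrema. Their theorems, however, assume that the averaged heavy ball is globally asymptotically stable. In that case averaging has already removed every spurious extremum, and nothing is left for momentum to do. That the heavy ball \cite{Polyak1964} can roll through local extrema is an old idea; see \cite{Attouch2000}. There are rigorous results on saddle points \cite{Sun2019} and on special objectives \cite{Wang2020}, but we know of no quantitative guarantee for an arbitrary ripple.

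In the present paper, we give such a guarantee for both schemes of \cite{SED}, without changing the control laws. A ball at rest in a local maximum stays there, so some initial states must fail. We estimate their volume, which is proportional to the failure probability under uniform random initialization. For a ripple of height $h$ and a dither of amplitude $a$, the volume is $O(h^{1/2})$ for the classical scheme (Theorem~\ref{thm:1}) and $O(h^2a^{-3/2})$ for the planar point mass (Theorem~\ref{thm:2}). The ripple need not be periodic or random, and no bound on its derivatives is assumed. We also construct ripples that attain these orders. For comparison, once $a$ is a small multiple of $h$, a single ripple can pin the gradient flow from all initial states in a given bounded set.

The planar result is the main one, and it does not follow from an energy argument. A shallow ripple hardly changes the speed of the ball, but it can turn the ball, and the admissible forces are almost as large as $h^{-1/3}$. The proof starts from the cancellation of an oscillating force along most straight lines, which is the principle behind velocity averaging \cite{Golse1988}. For bounded forces, a qualitative version of our estimate can be deduced from the compactness method of \cite{DiPerna1989}. Cancellation along trajectories is used in \cite{Champagnat2010} to prove well-posedness for rough forces, and we compare a trajectory with a line by an identity familiar from \cite{Catellier2016}. A stopping time argument then allows diverging forces and gives the sharp order. For suitably mixing random ripples of width $\ell$, deflection sets in at the height $\ell^{1/2}$ \cite{Kesten1980}, \cite{Duerr1987}. Our worst-case bounds single out the much smaller height $\ell^{3/4}$. The extremal ripple interleaves many families of thin lenses, each of which guides its own set of trajectories. Its analysis uses the Courant--Snyder invariant of accelerator physics \cite{Courant1958} and higher-order averaging \cite{Arnold2006}.

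\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\vol$ for Lebesgue measure. The class $\mathcal{KL}$ has its usual meaning \cite{Khalil}. Constants $k,c>0$ are fixed throughout. The \emph{heavy ball} of a smooth function $\varphi\colon\R^n\to\R$ is the system
\begin{equation}\label{eq:hb}
\dot x=v,\qquad \dot v=-k\,v+c\,\nabla\varphi(x)
\end{equation}
with state $z=(x,v)$. Its energy $\frac12|v|^2-c\,\varphi(x)$ has the derivative $-k|v|^2$. In particular, \eqref{eq:hb} is forward complete if $\varphi$ is bounded above.

The objective is $\psi=\psi_0+\rho$. Both the \emph{trend} $\psi_0$ and the \emph{ripple} $\rho$ are smooth and unknown to the controller.

\begin{assumption}\label{as:1}
There exist $z^*=(x^*,0)$ and $\beta_0\in\mathcal{KL}$ such that every solution of the heavy ball of $\psi_0$ satisfies $|z(t)-z^*|\le\beta_0(|z(0)-z^*|,t)$ for all $t\ge0$.\fin
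\end{assumption}

Sufficient conditions are given in \cite[Propositions~1 and~2]{SED}. Since the energy decreases strictly along nonconstant solutions, $x^*$ is the unique global maximizer of $\psi_0$. It is nearly optimal for $\psi$ as well, because $\psi(x^*)\ge\sup\psi-2\|\rho\|_\infty$.

The closed loops below have a state $(z,w)$, where $w$ collects filter and plant states, and they depend on time scale parameters $\delta$ and $\epsilon$. A statement holds \emph{for small parameters} if there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$, it holds for all sufficiently small $\epsilon>0$, uniformly in the initial time $t_0$. If there is no $\delta$, its quantifier is omitted. The objective and the dither amplitude are fixed before these parameters are chosen.

\begin{definition}\label{def:defect}
Let $K\subset\R^{2n}$ be compact, $\sigma>0$, and $\beta\in\mathcal{KL}$. A measurable set $G\subset K$ is \emph{successful} if, for every compact set $W$ and for small parameters, each closed-loop solution with $z(t_0)\in G$ and $w(t_0)\in W$ satisfies
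\begin{equation}\label{eq:kl}
|z(t)-z^*|\le\beta(|z(t_0)-z^*|,t-t_0)+\sigma\qquad\text{for all }t\ge t_0.
\end{equation}
The \emph{defect} $D(K,\sigma,\beta)$ is the infimum of $\vol(K\setminus G)$ over all successful sets $G$.\fin
\end{definition}

Semi-global practical stability asks for \eqref{eq:kl} with $G=K$. The defect measures by how much this fails.

\begin{definition}\label{def:approx}
A closed loop \emph{approximates} \eqref{eq:hb} if the following holds for all compact sets $K$ and $W$.
\begin{enumerate}
\item[(a)] For all $T,\sigma>0$ and for small parameters, each solution that starts in $K\times W$ exists on $[t_0,t_0+T]$, and there its $z$-component is $\sigma$-close to the solution of \eqref{eq:hb} with the same initial value.
\item[(b)] There is a compact set $W'$ such that, for small parameters, $w(t_0)\in W$ implies $w(t)\in W'$ as long as $z$ has remained in $K$.\fin
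\end{enumerate}
\end{definition}

A \emph{local average of radius at most $\varrho$} is an operation $\bar\psi(x)=\int\psi(x+y)\dd\mathfrak m(y)$, where $\mathfrak m$ is a probability measure on $\{|y|\le\varrho\}$. With $V=-c\,\bar\psi_0$ and $r=-c\,\bar\rho$, the heavy ball of $\bar\psi$ becomes
\begin{equation}\label{eq:pert}
\dot x=v,\qquad \dot v=f(x,v)-\nabla r(x),\qquad f(x,v):=-k\,v-\nabla V(x).
\end{equation}
We study \eqref{eq:pert} for smooth $V$ and $r$, a compact set $K$, and numbers $T,R\ge1$ such that
\begin{equation}\label{eq:R}
|x|,\ |v|,\ |f(x,v)|\ \le\ R\quad\text{on $[0,T]$ for every solution with $z(0)\in K$.}
\end{equation}
The \emph{impulse} of the ripple is the following function of the initial state $z(0)\in K$:
\begin{equation}\label{eq:imp}
\mathcal I:=\max_{0\le t\le T}\Big|\int_0^t\nabla r(x(t'))\dd t'\Big|.
\end{equation}
It controls the defect as follows. All propositions are proved in the Appendix.

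\begin{proposition}\label{prop:transfer}
Let Assumption~\ref{as:1} hold, let $K$ be compact, and let $\sigma>0$. There exist $T,R\ge1$ and $\sigma_1,h_1\in(0,1]$ with the following property. Suppose that the local average has radius at most $h_1$, that $\|\bar\rho\|_\infty\le h_1$, and that the closed loop approximates the heavy ball of $\bar\psi$. Then \eqref{eq:R} holds, and $D(K,\sigma,\beta_0)\le\vol\{\mathcal I>\sigma_1\}$.\fin
\end{proposition}

\begin{remark}\label{rem:low}
Lower bounds on the defect are obtained as follows. Let $\mathcal B\subset\R^n$ be a closed ball whose distance from $x^*$ exceeds $\sigma$. Given $\beta$ and $K$, choose $T$ such that $\beta(\max_K|z-z^*|,T)+\sigma$ is less than this distance. By Definition~\ref{def:approx}(a), an initial state whose solution of \eqref{eq:pert} has $x(T)\in\mathcal B$ belongs to no successful set.\fin
\end{remark}

\begin{remark}\label{rem:pin}
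Without momentum, the averaging radius has to be at least of the order of the ripple height. Let $\rho(x)=\frac hn\sum_i\cos(x_i/\ell)$ with $\ell=c_0h$ and $h\le1$, and let the radius be at most $\ell$. Since $\cos1>\frac12$, the derivative $\partial_i\bar\rho$ is a sinusoid in $x_i$ of amplitude at least $1/(2nc_0)$. For small $c_0$, this exceeds $|\nabla\bar\psi_0|$ near a given bounded set. A solution of $\dot x=c\,\nabla\bar\psi(x)$ that starts in this set then moves by at most $2\pi\ell$ in each coordinate. This is the known pinning effect of wiggly energies \cite{Abeyaratne1996}. Moreover, $\bar\psi$ has many local maxima for small $h$, so \cite[Theorems~1 and~2]{SED} do not apply.\fin
\end{remark}

\section{Momentum in the classical extremum seeking scheme}

In this section, $n=1$.

\subsection{Problem statement and control law}

Consider a plant $\dot\xi=F(\xi,\theta)$, $y=H(\xi)$ with smooth $F$ and $H$, scalar input $\theta$, and scalar output $y$. We make the same assumption on the plant as \cite{Tan2009} and \cite{SED}.

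\begin{assumption}\label{as:2}
There exist a smooth map $l$ and $\beta_1\in\mathcal{KL}$ such that, for every constant input $\theta$, all solutions satisfy $|\xi(t)-l(\theta)|\le\beta_1(|\xi(0)-l(\theta)|,t)$ for $t\ge0$.\fin
\end{assumption}

The objective is the steady-state map $\psi=H\circ l$. In the time scale of its filters, the scheme of \cite{Krstic2000} is
\begin{equation}\label{eq:classical}
\begin{aligned}
\epsilon\delta\,\dot\xi&=F\big(\xi,x+a\sin(t/\delta)\big),&\qquad \dot x&=v,\\
\dot\eta&=\omega_H\,(y-\eta),& \dot v&=-k\,v+\tfrac{2c}{a}\,(y-\eta)\sin(t/\delta),
\end{aligned}
\end{equation}
where $a,\omega_H>0$. Here $x$ is the parameter estimate, $v$ is a multiple of the low-pass filter state, and $w=(\xi,\eta)$. In the notation of \cite{SED}, $k=\omega_L'$ and $c=\frac12K'\omega_L'a^2$. Thus the gain $K'$ is scaled with $a$ so that $c$ stays fixed.

\subsection{Analysis and theoretical results}

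As computed in \cite{SED}, the averaged system of \eqref{eq:classical} is the heavy ball of
\begin{equation}\label{eq:semi}
\bar\psi(x)=\frac2\pi\int_{-1}^1\psi(x+ap)\sqrt{1-p^2}\dd p.
\end{equation}
If $\bar\psi$ is bounded above, the properties in Definition~\ref{def:approx} follow by standard arguments; cf.~\cite{Teel2003}. Indeed, fix $\delta$. While $z$ stays in a compact set, the input $\theta$ changes by $O(\epsilon)$ on intervals of fixed length in the time scale of the plant. Compare the plant with its frozen-input version on successive such intervals. Assumption~\ref{as:2} then shows, for small $\epsilon$, that $\xi$ stays in a compact set that does not depend on $\delta$ or $\epsilon$. Hence so does $\eta$, which gives (b). It also shows that $\xi-l(\theta)\to0$ as $\epsilon\to0$, uniformly outside any initial time layer. So $y$ may be replaced by $\psi(x+a\sin(t/\delta))$ in the limit, and periodic averaging as $\delta\to0$ \cite[Chapter~10]{Khalil} gives (a).

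The main result of this section places no lower bound on $a$ and no bound on the slope of the ripple.

\begin{theorem}\label{thm:1}
Consider \eqref{eq:classical} under Assumptions~\ref{as:1} and~\ref{as:2}. Fix the trend $\psi_0$, a compact set $K\subset\R^2$, and $\sigma>0$.
\begin{enumerate}
\item[(i)] There exist $C,h_0>0$ such that, for all $a,h\in(0,h_0]$ and every ripple with $\|\bar\rho\|_\infty\le h$, in particular every ripple with $\|\rho\|_\infty\le h$,
\[
D(K,\sigma,\beta_0)\le C\,h^{1/2}.
\]
\item[(ii)] Let $K$ be a neighborhood of a point $(x^0,0)$ with $|x^0-x^*|>\sigma$. There exists $c_0>0$ such that, whenever $h\le c_0$ and $a\le c_0h$, some ripple with $\|\rho\|_\infty\le h$ gives $D(K,\sigma,\beta)\ge c_0h^{1/2}$ for every $\beta\in\mathcal{KL}$.\fin
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:transfer}, Proposition~\ref{prop:1d} below, and Markov's inequality.

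For (ii), let $\rho(x)=h\cos(x/\ell)$ with $\ell=c_1h$. For $a\le\ell$, the average $\bar\rho$ is $\rho$ times a factor in $[\frac12,1]$. Choose $c_1$ so small that, near $x^0$, the function $\bar\psi_0$ varies by at most $h/8$ over a period of $\rho$. Consider an initial state near $(x^0,0)$ with $|x-2\pi j\ell|\le\pi\ell/2$ for some integer $j$ and with $v^2\le ch/2$. To reach $2\pi j\ell\pm\pi\ell$, it would have to gain the potential energy $3ch/8$ at least, which exceeds its kinetic energy. So it stays in its cell forever. For small $h$, the volume of these states is at least a constant times $h^{1/2}$, and Remark~\ref{rem:low} applies.
\end{proof}

\begin{proposition}\label{prop:1d}
Let $n=1$, let \eqref{eq:R} hold, and let $\|r\|_\infty\le h$. Then $\int_K\mathcal I\le C\,h^{1/2}$, where $C$ depends only on $k$, $T$, and $R$.\fin
\end{proposition}

\subsection{Example}\label{sec:ex1}

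Theorem~\ref{thm:1} also covers deep ripples, since only the averaged ripple has to be small. Let $\rho(x)=\cos(\omega x)$. Then $\bar\rho=\frac{2J_1(a\omega)}{a\omega}\,\rho$, where $J_1$ is the Bessel function, and the factor is $O((a\omega)^{-3/2})$. If $a\to0$ and $a\omega\to\infty$, the defect is therefore $O((a\omega)^{-3/4})$. On the other hand, the slope of $\bar\rho$ is of order $(a^3\omega)^{-1/2}$ unless $a\omega$ is close to a zero of $J_1$. Thus averaging alone needs $a\gtrsim\omega^{-1/3}$, while averaging and momentum together need only $a\gg\omega^{-1}$.

\section{Momentum in source seeking with a two-dimensional double integrator}

In this section, the closed loop has $n=2$.

\subsection{Problem statement and control law}

A point of unit mass obeys $\ddot q=-k\,\dot q+F$ and measures $y=\psi(q)$. Let $M\subset\R^2$ be a compact domain with smooth connected boundary, area $A$, perimeter $L$, and outward unit normal $\nu$. Let $u$ be a smooth, regular, zero-mean, $1$-periodic curve that runs through $\partial M$ once per period. For the scaled domain $aM$, the control law of \cite{SED} is
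\begin{equation}\label{eq:source}
F=\frac a{\epsilon^2}\,\ddot u+\frac c{aA}\,(y-\eta)\,|\dot u|\,\nu(u),\qquad \dot\eta=\omega_H\,(y-\eta).
\end{equation}
Here and below, $u$, its derivatives, and its zero-mean antiderivative $U$ are evaluated at $t/\epsilon$.

\subsection{Analysis and theoretical results}

As in \cite{SED}, we remove the dither by setting $x=q-a\,u+\epsilon ka\,U$ and $v=\dot x$. At each time this is a translation of $(q,\dot q)$, so it preserves volume. We obtain
\[
\dot v=-k\,v+k^2a\,u+\frac c{aA}\,\big(\psi(x+a\,u-\epsilon ka\,U)-\eta\big)\,|\dot u|\,\nu(u).
\]
The relevant local average and, by the divergence theorem, its gradient are
\begin{equation}\label{eq:div}
\bar\psi(x)=\frac1A\int_M\psi(x+ap)\dd p,\qquad
\nabla\bar\psi(x)=\frac1{aA}\int_{\partial M}\psi(x+ap)\,\nu(p)\dd s(p).
\end{equation}
If $\bar\psi$ is bounded above, periodic averaging shows that the closed loop, with $w=\eta$, has property (a) of Definition~\ref{def:approx} for the heavy ball of $\bar\psi$. Property (b) holds because $|\eta|$ is bounded by the larger of $|\eta(t_0)|$ and $\sup|y|$.

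We can now state the main result of the paper.

\begin{theorem}\label{thm:2}
Consider the point mass with the control law \eqref{eq:source} under Assumption~\ref{as:1}. Fix $M$, the trend $\psi_0$, a compact set $K\subset\R^4$, and $\sigma>0$.
\begin{enumerate}
\item[(i)] There exist $C,h_0>0$ such that, for all $a,h\in(0,h_0]$ and every ripple with $\|\rho\|_\infty\le h$,
\begin{equation}\label{eq:upper}
D(K,\sigma,\beta_0)\le C\,h^2a^{-3/2}.
\end{equation}
More generally, $D(K,\sigma,\beta_0)\le C\,h^2\ell^{-3/2}$ for every ripple with $\|\bar\rho\|_\infty\le h$ and $\|\nabla\bar\rho\|_\infty\le h/\ell$, where $\ell\in(0,1]$.
\item[(ii)] Let $K$ be a neighborhood of a point $(x^0,0)$ with $|x^0-x^*|>\sigma$, and let $\psi_0$ be affine near $x^0$. For every $\alpha\in(0,\frac13)$ and every $\beta\in\mathcal{KL}$, there exists $c_0>0$ such that, whenever $h\le c_0$ and $h^{4/3-\alpha}\le a\le c_0h$, some ripple with $\|\rho\|_\infty\le h$ gives
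\[
D(K,\sigma,\beta)\ge c_0\,h^2a^{-3/2}.\tag*{$\bullet$}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The general bound in (i) follows from Proposition~\ref{prop:transfer} and Proposition~\ref{prop:upper} below. If $\|\rho\|_\infty\le h$, then \eqref{eq:div} gives $\|\nabla\bar\rho\|_\infty\le hL/(aA)$. The choice $\ell=aA/L$ yields \eqref{eq:upper}.

For (ii), choose a small disk $\mathcal B$ around $x^0$, and then $T$ as in Remark~\ref{rem:low}. For small $a$, the function $V=-c\,\bar\psi_0$ has the constant gradient $-c\,\nabla\psi_0(x^0)$ on $\mathcal B$. This gradient is nonzero by Assumption~\ref{as:1}. Apply Proposition~\ref{prop:lower} below with $ch$ and $\alpha/2$ in place of $h$ and $\alpha$. Take for $\ell\geq a$ a fixed multiple of $a$ so large that $aM\subset\{|y|\le c_1\ell\}$. The hypotheses of that proposition hold if $c_0$ is small. Set $\rho=-r^0/c$ and use Remark~\ref{rem:low}.
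\end{proof}

The two propositions concern only the heavy ball equation \eqref{eq:pert}.

\begin{proposition}\label{prop:upper}
Let $n\ge1$ and let \eqref{eq:R} hold. Suppose that $\|r\|_\infty\le h$ and $\|\nabla r\|_\infty\le h/\ell$ with $\ell\in(0,1]$. Then, for every $\sigma\in(0,1]$,
\[
\vol\{\mathcal I>\sigma\}\le C\,\sigma^{-2}\,h^2\ell^{-3/2},
\]
where $C$ depends only on $n$, $k$, $T$, and $R$.\fin
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $n=2$, and let $\nabla V$ equal a nonzero constant on a closed disk $\mathcal B$ with center $x^0$. Let $K$ be a neighborhood of $(x^0,0)$, let $T>0$, and let $\alpha\in(0,\frac13)$. There exists $c_1>0$, depending on $V$ only through that constant, with the following property. Whenever $h\le c_1$ and $h^{4/3-\alpha}\le\ell\le c_1h$, there is a smooth function $r^0$ with $\|r^0\|_\infty\le h$ such that, if $r$ is any local average of $r^0$ of radius at most $c_1\ell$, the solutions of \eqref{eq:pert} satisfy
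\[
\vol\{z(0)\in K:\ x(t)\in\mathcal B\text{ for all }t\in[0,T]\}\ge c_1\,h^2\ell^{-3/2}.\tag*{$\bullet$}
\]
\end{proposition}

\begin{remark}
Trends as in Theorem~\ref{thm:2}(ii) exist, and they can be concave. An example is $\psi_0(x)=-\zeta(x_1)-\zeta(x_2)$, where $\zeta$ is smooth and convex, $\zeta'$ vanishes only at $0$, and $|\zeta'|=1$ outside $[-1,1]$. So, in the stated range, \eqref{eq:upper} cannot be improved even for concave trends. Neither a different shape $M$ nor a slower decay rate $\beta$ changes its order.\fin
\end{remark}

\begin{remark}
The exceptional set may contain all states with $v=0$. To benefit from Theorems~\ref{thm:1} and~\ref{thm:2}, one should therefore randomize the initial velocity as well as the initial position. If $z(t_0)$ has a bounded density on $K$, the failure probability obeys the same bounds. No randomness is needed afterwards.\fin
\end{remark}

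\subsection{Example}

Let $M$ be the unit disk and $\rho(q)=\cos(\omega q_1)+\cos(\omega q_2)$. The local average multiplies $\rho$ by the same Bessel factor as in Section~\ref{sec:ex1}. Theorem~\ref{thm:2}(i) applies with $h$ of order $(a\omega)^{-3/2}$ and $\ell=1/\omega$, and it gives the defect $O((a^2\omega)^{-3/2})$. Now let $a=\omega^{-2/5}$, and let $\omega\to\infty$ in such a way that $a\omega$ stays away from the zeros of $J_1$. The slope of $\bar\rho$ grows like $\omega^{1/10}$. On a fixed disk, the averaged signal has at least a constant times $\omega^2$ local maxima, and its gradient flow is pinned everywhere. Nevertheless, the point mass reaches the prescribed neighborhood of $x^*$ and stays there, except for initial states of volume $O(\omega^{-3/10})$.

\section{Conclusions and outlook}

Local averaging does not have to remove the local extrema of an objective. It is enough that it makes them shallow. In one dimension, momentum then passes them regardless of their width. In higher dimensions, it does so if their height $h$ and width $\ell$ satisfy $h\ll\ell^{3/4}$.

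Some questions remain open. The planar lower bound is proved for trends with an affine piece, and it shows a delay beyond any prescribed time, not permanent trapping. We have not decided whether a fixed fraction of the initial states can fail when $a$ is of order $h^{4/3}$ or smaller. Finally, the admissible values of $\delta$ and $\epsilon$ depend on the ripple, and it would be useful to quantify them.

\appendix
\section*{Appendix: Proofs of Propositions~\ref{prop:transfer}--\ref{prop:lower}}

Symbols introduced in a proof are local to that proof. The vector field in \eqref{eq:pert} has divergence $-nk$, whatever $r$ is. Under \eqref{eq:R}, Liouville's formula therefore gives
\begin{equation}\label{eq:liou}
\int_K\Phi(z(t))\dd z(0)\le e^{nkT}\int_{|x|,|v|\le R}\Phi(z)\dd z
\end{equation}
for every measurable $\Phi\ge0$ and every $t\in[0,T]$.

\subsection*{Proof of Proposition~\ref{prop:transfer}}

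Let $E_0(z)=\frac12|v|^2+c\,\psi_0(x^*)-c\,\psi_0(x)$, and let $E$ be the same expression with $\bar\psi(x)$ in place of $\psi_0(x)$. Let $\mathcal N=\{|z-z^*|\le\sigma/2\}$ and $e=\min_{\partial\mathcal N}E_0>0$. Choose $\sigma'\in(0,\sigma/6]$ such that $E_0\le e/4$ for $|z-z^*|\le3\sigma'$. Choose $T\ge1$ with $\beta_0(\max_K|z-z^*|,T)\le\sigma'$.

For $h_1\le1$, we have $\bar\psi\le\psi_0(x^*)+1$, and $E$ is bounded on $K$ uniformly in $\rho$ and $\mathfrak m$. Since $E$ does not increase, this bounds $v$, and hence $x$ and $f$, on $[0,T]$. So \eqref{eq:R} holds with an $R$ that does not depend on $\rho$ or $\mathfrak m$. This includes the heavy ball of $\psi_0$. On $|x|\le R$, we have $\nabla\bar\psi_0=\nabla\psi_0+O(h_1)$. By Gronwall's inequality, the heavy balls of $\bar\psi$ and $\psi_0$ with a common initial state in $K$ differ by at most $C(\mathcal I+h_1)$ on $[0,T]$. Choose $\sigma_1$ and $h_1$ so that $C(\sigma_1+h_1)\le\sigma'$ and $|E-E_0|\le e/4$ on $\mathcal N$.

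By Sard's theorem, $E$ has a regular value $e'\in(e/2,3e/4)$. The compact set $\mathcal D=\{z\in\mathcal N:E(z)\le e'\}$ contains $\{|z-z^*|\le3\sigma'\}$ and does not meet $\partial\mathcal N$. Hence it is positively invariant for \eqref{eq:pert}. There is no equilibrium with $E=e'$, so the time-one map sends $\mathcal D$ onto a compact subset of its interior.

Now let the closed loop start in $\{\mathcal I\le\sigma_1\}\times W$. By Definition~\ref{def:approx}(a), for small parameters, $z$ stays $2\sigma'$-close to the heavy ball of $\psi_0$ on $[t_0,t_0+T]$. So \eqref{eq:kl} holds there, and $z(t_0+T)\in\mathcal D$. Take $W'$ from Definition~\ref{def:approx}(b) for the set $\{|z-z^*|\le\beta_0(\max_K|z-z^*|,0)+\sigma\}$. By (a), for small parameters, a solution that starts in $\mathcal D\times W'$ satisfies $|z-z^*|\le\sigma$ for one time unit and then again has $z\in\mathcal D$. Induction over unit intervals, with $w\in W'$ guaranteed by (b), proves \eqref{eq:kl} for all $t\ge t_0$.\qed

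\subsection*{Proof of Proposition~\ref{prop:1d}}

The function $e=\frac12v^2+r(x)$ satisfies $\dot e=fv$. Put $p=\operatorname{sgn}(v)\,(\sqrt{2e}-2\sqrt h)$ if $e>2h$, and $p=0$ otherwise. Since $e\ge2h$ implies $v\ne0$, the function $p$ is locally Lipschitz. Also $|p-v|\le4\sqrt h$.

Where $e>2h$, we have $\dot p=f\,|v|/\sqrt{2e}$ and $v^2\le3e$, so that $|\dot p-f|\le Rh/e$. Where $e\le2h$, we have $v^2\le6h$, and $\dot p=0$ almost everywhere. In both cases $|\dot p-f|\le R\min\{1,6h/v^2\}$. Because $r'=f-\dot v$, it follows that
\[
\mathcal I\le8\sqrt h+R\int_0^T\min\{1,6h/v(t)^2\}\dd t.
\]
Integrate over $K$, and use \eqref{eq:liou} and $\int_\R\min\{1,6h/v^2\}\dd v=4\sqrt{6h}$.\qed

\subsection*{Proof of Proposition~\ref{prop:upper}}

Constants $C$ depend only on $n,k,T,R$. We write $\|\cdot\|_p$ for the $L^p(K)$ norm of a function of the initial state. Put
\[
s=2h/\ell,\qquad\gamma=s\,\ell^{1/4},\qquad\text{so that}\quad\gamma^2=4h^2\ell^{-3/2}.
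\]
We show that $\mathcal I\le Y+Z$ with $\|Y\|_2\le C\gamma$ and $\|Z\|_1\le C\gamma^2$. The claim then follows from Chebyshev's inequality.

\emph{Step 1: Decomposition into scales.} Multiply $r$ by a cutoff that equals $1$ on $|x|\le R$. This does not change the solutions under consideration. So we may assume that $r$ is supported in $|x|\le R+2$, with $|r|\le s\ell$ and $|\nabla r|\le s$. Let $\ell_j=8^{-j}\ell$, and let $\varphi_j$ be a standard mollifier scaled to the radius $\ell_j$. Put $r_0=r*\varphi_0$ and $r_j=r*(\varphi_j-\varphi_{j-1})$ for $j\ge1$. All $r_j$ are supported in $|x|\le R+3$, the series $\sum_j\nabla r_j$ converges uniformly to $\nabla r$, and
\begin{equation}\label{eq:pieces}
|\partial^\alpha r_j|\le C\,s\,\ell_j^{1-|\alpha|}\qquad\text{for all multi-indices with }|\alpha|\le n+2.
\end{equation}

\emph{Step 2: Cancellation along straight lines.} For $\xi\ne0$, integration in the direction of $\xi$ gives
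\[
\int_{|v|\le R}\Big|\int_0^te^{\mathrm it'\xi\cdot v}\dd t'\Big|^2\dd v\le(2R)^{n-1}\,\frac{2\pi t}{|\xi|}.
\]
By Plancherel's theorem and the Cauchy--Schwarz inequality, every $\phi\in C_c^\infty(\R^n)$ therefore satisfies
\begin{equation}\label{eq:xray}
\int_{|v|\le R}\int_{\R^n}\Big|\int_0^t\nabla\phi(x+t'v)\dd t'\Big|^2\dd x\dd v\le C\,t\,\|\phi\|_{L^2(\R^n)}\|\nabla\phi\|_{L^2(\R^n)}.
\end{equation}
For $z=(x,v)$, define
\[
G_j(t,y;z)=\int_0^t\nabla r_j(x+t'v+y)\dd t',\qquad
g_j(t;z)=\max_{|y|\le\ell_j}\big(|G_j|+\ell_j\,|\partial_yG_j|\big).
\]
Sobolev's inequality on the ball of radius $\ell_j$ gives
\[
g_j^2\le C\sum_{|\alpha|\le n+1}\ell_j^{2|\alpha|-n}\int_{|y|\le\ell_j}|\partial_y^\alpha G_j|^2\dd y.
\]
Apply \eqref{eq:xray} to the translates of $\partial^\alpha r_j$ and use \eqref{eq:pieces}. This yields
\begin{equation}\label{eq:g}
\int_{|v|\le R}\int_{\R^n}g_j(t;z)^2\dd x\dd v\le C\,s^2\ell_j\,t.
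\end{equation}

\emph{Step 3: Nearly straight arcs.} For an interval $I=[t_I,t_I+|I|]\subset[0,T]$ and a continuous function $w$, define the seminorm
\[
[w]_I=|w(t_I+|I|)-w(t_I)|+\Big(\frac1{|I|}\int_I|w(t)-w(t_I)|^2\dd t\Big)^{1/2}.
\]
Let $I$ be partitioned into finitely many intervals $J$. For $t\in J$, the quantity $|w(t)-w(t_I)|$ is at most $|w(t)-w(t_J)|$ plus the sum of the absolute increments of $w$ over all intervals of the partition. Hence
\begin{equation}\label{eq:sub}
[w]_I\le2\sum_J[w]_J.
\end{equation}

Along a solution, let $w_j(t)=\int_0^t\nabla r_j(x(t'))\dd t'$ and $w=\sum_jw_j$. Call an interval $J$ \emph{$j$-good} if $|J|\,[v]_J\le\ell_j$, and \emph{$j$-bad} otherwise. This depends on the initial state.

Let $J$ be $j$-good, and put $y(t)=x(t_J+t)-x(t_J)-t\,v(t_J)$ for $0\le t\le|J|$. The root mean square of $\dot y$ is at most $\ell_j/|J|$, so $|y|\le\ell_j$. With $G_j$ evaluated at $z=z(t_J)$, the chain rule gives
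\[
w_j(t_J+t)-w_j(t_J)=G_j(t,y(t))-\int_0^t\partial_yG_j(t',y(t'))\,\dot y(t')\dd t'.
\]
By the Cauchy--Schwarz inequality, the last integral is bounded by the root mean square of $g_j(\cdot\,;z(t_J))$ over $[0,|J|]$. So $[w_j]_J\le A_{j,J}$ for $j$-good $J$, where
\[
A_{j,J}:=g_j(|J|;z(t_J))+3\Big(\frac1{|J|}\int_0^{|J|}g_j(t;z(t_J))^2\dd t\Big)^{1/2}.
\]
The function $A_{j,J}$ is defined on all of $K$. By \eqref{eq:liou} and \eqref{eq:g},
\begin{equation}\label{eq:A}
\|A_{j,J}\|_2\le C\,s\,(\ell_j|J|)^{1/2}.
\end{equation}

\emph{Step 4: Stopping at good intervals.} Divide $[0,T]$ into the smallest number of equal intervals whose length $\tau$ satisfies $4R\tau^2\le\ell$. Then $\ell^{1/2}/C\le\tau\le\ell^{1/2}$. From now on, all intervals are these intervals or arise from them by repeated bisection. Let $\hat J$ denote the parent of $J$.

Fix $I$ and $j$. Cut $I$ into $4^j$ equal parts, and bisect each $j$-bad part until all parts are $j$-good. This process ends, since
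\begin{equation}\label{eq:crude}
[v]_J\le2(R+s)\,|J|.
\end{equation}
Each resulting part either has length $4^{-j}|I|$ or has a $j$-bad parent. By \eqref{eq:sub} and Step~3, we get $[w]_I\le\sum_j[w_j]_I\le2Y_I+2Z_I$, where
\[
Y_I=\sum_{j\ge0}\ \sum_{\substack{J\subset I\\|J|=4^{-j}|I|}}A_{j,J},\qquad
Z_I=\sum_{j\ge0}\ \sum_{\substack{J\subset I\\|J|<4^{-j}|I|}}A_{j,J}\,\mathbf 1\{\hat J\text{ is $j$-bad}\}.
\]
From \eqref{eq:A},
\begin{equation}\label{eq:Y}
\|Y_I\|_2\le C\,s\,(\ell|I|)^{1/2}\sum_{j\geq0}2^{-j/2}\le C\,s\,(\ell|I|)^{1/2}.
\end{equation}

\emph{Step 5: Bad intervals are rare.} Let $\Lambda=\sup_I\|Z_I\|_1/(\gamma^2|I|)$. By \eqref{eq:crude}, a nonzero term in $Z_I$ requires
\[
8^{-j}\ell<2(R+s)\,|\hat J|^2\le2(R+s)\,16^{-j}\tau^2.
\]
This bounds $j$ from above and $|J|$ from below. So only finitely many triples $(I,j,J)$ contribute, and $\Lambda<\infty$. We now show that $\Lambda\le C$.

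Let $|J|=2^{-i}4^{-j}|I|$ with $i\ge0$. By \eqref{eq:pert} and Step~4, $[v]_J\le2R|J|+2Y_J+2Z_J$. By the choice of $\tau$, we have $2R|J|\le\ell_j/(2|J|)$. If $J$ is $j$-bad, then $Y_J$ or $Z_J$ must therefore exceed $\ell_j/(8|J|)$. Chebyshev's inequality, \eqref{eq:Y}, and $s^2|I|\le\gamma^2$ give
\[
\vol\{J\text{ is $j$-bad}\}\le C\Big(\frac{s^2\ell\,|J|^3}{\ell_j^2}+\frac{\Lambda\gamma^2|J|^2}{\ell_j}\Big)\le C\,(1+\Lambda)\,\gamma^2\,4^{-i}\,\frac{|I|^2}{\ell}.
\]
Use this bound for the parents that occur in $Z_I$, together with \eqref{eq:A} and the Cauchy--Schwarz inequality. Since $I$ contains $2^i4^j$ intervals of length $2^{-i}4^{-j}|I|$, we obtain
\begin{align*}
\|Z_I\|_1&\le C\sum_{j\ge0}\sum_{i\ge1}2^i4^j\cdot s\,\big(2^{-i}32^{-j}\ell\,|I|\big)^{1/2}\cdot(1+\Lambda)^{1/2}\,\gamma\,2^{-i}\,|I|\,\ell^{-1/2}\\
&=C\,(1+\Lambda)^{1/2}\,\gamma\,s\,|I|^{3/2}\sum_{j\ge0}\sum_{i\ge1}2^{-(i+j)/2}
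\ \le\ C\,(1+\Lambda)^{1/2}\,\gamma^2|I|.
\end{align*}
Thus $\Lambda\le C(1+\Lambda)^{1/2}$, and so $\Lambda\le C$.

Finally, sum over the $T/\tau$ intervals of length $\tau$. We have $\mathcal I\le Y+Z$ with $Y=s\tau+2\sum_IY_I$ and $Z=2\sum_IZ_I$. From $s\tau\le\gamma$, \eqref{eq:Y}, and $\tau\ge\ell^{1/2}/C$, we get $\|Y\|_2\le C\gamma$. From $\Lambda\le C$, we get $\|Z\|_1\le C\gamma^2$.\qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

We first record a stability property of slowly varying Hill equations. The quadratic form in its proof is the invariant of \cite{Courant1958}.

\begin{lemma}\label{lem:hill}
There is an absolute constant $\Gamma_1\in(0,1]$ such that, for all $\Gamma_0,L>0$, there is $C_1>0$ with the following property. Let $A,B$ be continuous and $1$-periodic, with $A\ge0$ and $\int_0^1A=1$. Let $\Gamma\colon[\lambda_0,\lambda_1]\to[\Gamma_0,\Gamma_1]$ be continuous with total variation at most $L$. Then every solution of
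\begin{equation}\label{eq:hill}
\xi_1'=\xi_2+e_1,\qquad\xi_2'=-\Gamma\,(A\,\xi_1+B)+e_2
\end{equation}
on $[\lambda_0,\lambda_1]$ satisfies $\max|\xi|\le C_1\big(|\xi(\lambda_0)|+\int_0^1|B|+\int_{\lambda_0}^{\lambda_1}|e|\big)$.\fin
\end{lemma}

\begin{proof}
Put $b=\int_0^1|B|$. For constant $\Gamma\in[0,1]$ and $e=0$, the map over one period from $\lambda_0$ has the form $\xi\mapsto M_\Gamma\xi+n_\Gamma$ with $\det M_\Gamma=1$. By Picard iteration, $M_\Gamma$ and its $\Gamma$-derivative are $O(1)$, the vector $n_\Gamma$ and its $\Gamma$-derivative are $O(b)$, and $\operatorname{tr}M_\Gamma=2-\Gamma+O(\Gamma^2)$. These constants are absolute. Choose $\Gamma_1$ so that $1\le\operatorname{tr}M_\Gamma\le2-\Gamma/2$ for $\Gamma\le\Gamma_1$.

Let $\Gamma\in[\Gamma_0,\Gamma_1]$, and let constants depend on $\Gamma_0$. Since $\det(I-M_\Gamma)\ge\Gamma_0/2$, the period map has a fixed point $\xi_\Gamma$. This point and its $\Gamma$-derivative are $O(b)$. The quadratic form $\det[\xi,M_\Gamma\xi]$ is invariant under $M_\Gamma$, and its discriminant is $(\operatorname{tr}M_\Gamma)^2-4\le-\Gamma_0$. Hence $|\xi|_\Gamma=|\det[\xi,M_\Gamma\xi]|^{1/2}$ is an invariant norm. It is uniformly equivalent to $|\xi|$ and Lipschitz in $\Gamma$.

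Now consider \eqref{eq:hill}. Let $D_m=|\xi-\xi_\Gamma|_\Gamma$, evaluated at $\lambda_0+m$. Let $L_m$ be the variation of $\Gamma$ and $E_m$ the integral of $|e|$ over $[\lambda_0+m,\lambda_0+m+1]$. Comparison with the frozen equation by Gronwall's inequality gives $D_{m+1}\le(1+CL_m)D_m+CL_mb+CE_m$. Since $\sum_mL_m\le L$, the claim follows at the points $\lambda_0+m$. Gronwall's inequality extends it to the points in between.
\end{proof}

We now construct the ripple. It consists of thin vertical slabs, each carrying a grating with one of $N$ tilts. A trajectory whose direction nearly matches a tilt is focused by the slabs of that type and is almost unaffected by the others. Each type guides about $N$ directions, and each direction captures a volume of order $\ell^{1/2}$. With $N$ of order $h/\ell$, this gives the volume $h^2\ell^{-3/2}$.

\emph{Step 1: The ripple.} After a rigid motion, $x^0=0$ and $\nabla V=(0,g)$ on $\mathcal B$ with $g>0$. Only solutions that stay in $\mathcal B$ matter, so we may assume this on all of $\R^2$. Fix $u>0$ such that $K\supset[-u,u]^2\times[-3u,3u]^2$ and such that the radius of $\mathcal B$ is at least $3u(1+1/k)$. Put $u_-=\frac12ue^{-kT}$. Fix a smooth $\chi\ge0$ with support in $[\frac14,\frac34]$ and integral $1$. Fix a smooth, $1$-periodic, zero-mean function $W$ with $W'(\phi)=\phi$ for $|\phi|\le\frac14$.

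A constant $\mu\in(0,\frac1{16}]$ will be chosen in Step~5, depending only on $k,g,u,T$. The constant $c_1\le\mu$ is chosen last. The constants in $O(\cdot)$ and $\asymp$ (equality up to constant factors) may depend on $\mu$ and $\alpha$. They do not depend on $h$, $\ell$, the local average, or the indices below. Put
\[
\tau=\sqrt{\mu\ell},\qquad h_*=\frac{\Gamma_1u_-^2}{2\mu}\,N\ell,\qquad d=\frac\tau N,\qquad\delta=(N^2\tau)^{1/3},
\]
where $N$ is the largest integer with $h_*\|\chi\|_\infty\|W\|_\infty\le h$. For small $c_1$, we have $N\ge1$ and
\begin{equation}\label{eq:scales}
N\asymp h/\ell,\qquad\ell\asymp\tau^2,\qquad h_*\asymp N\tau^2,\qquad\delta^3=N^2\tau\asymp h^2\ell^{-3/2}.
\end{equation}
The hypothesis $h^{4/3-\alpha}\le\ell$ gives $\delta=O(\ell^{\alpha'})$ for some $\alpha'>0$. So we can fix an integer $m\ge1$ with $\delta^{2m}=O(\ell)$, and we can make $\delta$ as small as we wish by decreasing $c_1$.

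For $i\in\mathbb Z$ and $b\in\{0,\dots,N-1\}$, the $i$th \emph{slab of type $b$} is the set where $s:=(x_1-i\tau-bd)/d$ lies in $[0,1]$. These slabs tile the plane. On such a slab, define
\[
r^0(x)=h_*\,\chi(s)\,W(\phi),\qquad\phi=\frac{x_2-\theta_bx_1}\ell,\qquad\theta_b=\frac{b\,\delta}N.
\]
Then $r^0$ is smooth and $\|r^0\|_\infty\le h$. A translation by at most $\mu\ell$ changes $s$ by at most $N\tau\le\delta^3$ and $\phi$ by at most $2\mu$. On the same slab, the local average is therefore of the form $r=h_*w_b(s,\phi)$. Here $w_b$ vanishes for $s\notin[\frac18,\frac78]$, is $1$-periodic with zero mean in $\phi$, and has derivatives of each order that are $O(1)$. Moreover,
\begin{equation}\label{eq:lens}
\partial_\phi w_b(s,\phi)=\tilde\chi(s)\,\phi+\tilde\chi_b(s)\qquad\text{for }|\phi|\le\tfrac18,
\end{equation}
where $\tilde\chi(s)=\int\chi(s+y_1/d)\dd\mathfrak m(y)$ is nonnegative with integral $1$, and $|\tilde\chi_b|\le2\mu\tilde\chi$.

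Fix a type $b$ and an integer $j$ with $|j|\le\mu N$. Put $\theta=\theta_b+j\ell/\tau=O(\delta)$ and
\[
\Omega=\{(x,v):\ u_-\le v_1\le3u,\ \ |v_2/v_1-\theta|\le\ell/\tau\}.
\]
On $\Omega$, we have $v_2/v_1-\theta_b=O(N\tau)=O(\delta^3/N)$. In Steps~2 and~3, we define a corrected state $(X,p)$ on $\Omega$. It equals $(x,v)$ near the boundaries of the slabs, and
\begin{equation}\label{eq:close}
X-x=O(\delta\ell),\qquad p-v=O(\delta\tau).
\end{equation}
We write $P=p_2/p_1$.

\emph{Step 2: Slabs of type $b$.} Here we put $X=x$ and $p=\big((v_1^2+2r)^{1/2},v_2\big)$. Then $p-v=O(h_*)$, which gives \eqref{eq:close}. Differentiation yields $p_1\dot p_1=-kv_1^2+p_2\,\partial_2r$. Hence
\begin{equation}\label{eq:own}
\dot X=p+(O(h_*),0),\qquad\dot p=-kp-(0,g)+\partial_2r\,(P,-1)+O(h_*).
\end{equation}

\emph{Step 3: Slabs of type $b'\ne b$.} Let $\nu=(-\theta_{b'},1)$. For $p$ within distance $\tau$ of a velocity occurring in $\Omega$, the number $\vartheta=\nu\cdot p$ satisfies $|\vartheta|\asymp|b-b'|\,\delta/N$. By \eqref{eq:scales},
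\begin{equation}\label{eq:small}
\epsilon:=\frac{\ell\,p_1}{d\,\vartheta}=O(\delta^2),\qquad
\kappa:=\frac{h_*}{\vartheta^2}\asymp\frac{\delta N\tau}{|b-b'|^2}=O(\delta^4),\qquad
\frac{h_*}{\vartheta}=O(\delta^2\tau),\qquad\frac{h_*}d=O(\delta^3).
\end{equation}
We remove the ripple by a generating function
\[
S(x,p)=\frac{h_*\ell}\vartheta\,\Sigma,\qquad\Sigma=\sum_{i_1+i_2<m}\epsilon^{i_1}\kappa^{i_2}\,\Sigma_{i_1i_2}(s,\phi).
\]
With subscripts $x,p,s,\phi$ denoting derivatives, put
\[
Q:=p\cdot S_x+\tfrac12|S_x|^2+r
=h_*\Big(\Sigma_\phi+w_{b'}+\epsilon\,\Sigma_s+\frac\kappa2\,\big|\Sigma_\phi\,\nu+\tfrac\ell d\,\Sigma_s\,(1,0)\big|^2\Big).
\]
Regard the bracket as a polynomial in $\epsilon$ and $\kappa$. For $i_1+i_2<m$, its coefficient of $\epsilon^{i_1}\kappa^{i_2}$ is $\partial_\phi\Sigma_{i_1i_2}$ plus an expression in $w_{b'}$ and coefficients of $\Sigma$ of lower degree. Choose $\Sigma_{i_1i_2}$ recursively, periodic and with zero mean in $\phi$, so that this coefficient does not depend on $\phi$. All $\Sigma_{i_1i_2}$ vanish for $s\notin[\frac18,\frac78]$, and their derivatives of each order are $O(1)$. The first three terms in the bracket have zero mean in $\phi$. Therefore
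\[
Q=h_*\,\kappa\,Q_1(s;\epsilon,\kappa)+h_*\,Q_2(s,\phi;\epsilon,\kappa).
\]
Here $Q_1$ and $Q_2$ are polynomials in $(\epsilon,\kappa)$ whose coefficients, together with their derivatives, are $O(1)$. All monomials of $Q_2$ have degree at least $m$ and are thus $O(\delta^{2m})=O(\ell)$.

Each $p$-derivative costs a factor $O(1/|\vartheta|)$. Each $x$-derivative costs $O(1/\ell)$, but only $O(1/d)$ when it acts on $Q_1$. With \eqref{eq:small} and $h_*=O(\kappa)$, this gives
\begin{gather*}
S_x=O(\kappa|\vartheta|)=O(\delta^2\tau),\qquad S_p=O(\ell\kappa),\qquad S_{xp}=O(\kappa),\qquad S_{pp}=O(\tau\kappa),\\
Q_x=O(\kappa),\qquad Q_p=O(\tau\kappa).
\end{gather*}
By the contraction principle, $v=p+S_x(x,p)$ has a unique solution $p$ with $|p-v|\le\tau$, and it depends smoothly on $(x,v)$. Put $X=x+S_p(x,p)$. Then \eqref{eq:close} holds. We have $Q_x=S_{xx}v+\nabla r$ and $Q_p=S_x+S_{px}v$. Differentiation along a solution therefore gives the exact identities
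\[
(I+S_{xp})\,\dot p=-kv-(0,g)-Q_x,\qquad\dot X=p+Q_p+S_{pp}\,\dot p.
\]
Consequently,
\begin{equation}\label{eq:foreign}
\dot X=p+O(\tau\kappa),\qquad\dot p=-kp-(0,g)+O(\kappa).
\end{equation}

\emph{Step 4: Summing the errors.} Consider a solution with $v_1(0)\in[u,2u]$ on an interval $[0,T']\subset[0,T]$ on which it stays in $\Omega$. It meets $O(1/\tau)$ slabs of each type and spends the time $O(d)$ in each of them. So it spends the total time $O(1/N)$ in each type. By \eqref{eq:small} and the convergence of $\sum_{i\geq1}i^{-2}$, the time integral of $\kappa$ over all slabs of types $b'\ne b$ is $O(\delta\tau)$. The time integral of $h_*$ over the slabs of type $b$ is $O(\tau^2)$.

Let $F=\partial_2r=O(N)$ in the slabs of type $b$, and $F=0$ elsewhere. Then \eqref{eq:own} and \eqref{eq:foreign} combine to
\begin{equation}\label{eq:comb}
\dot X=p+E,\qquad\dot p=-kp-(0,g)+F\,(P,-1)+\tilde E,
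\end{equation}
where, with integrals over $[0,T']$,
\begin{equation}\label{eq:err}
E=O(\delta\tau),\qquad\int|E_2-\theta E_1|=O(\delta\ell),\qquad\int|\tilde E|=O(\delta\tau),\qquad\int|F|=O(1).
\end{equation}
The second estimate uses $\theta=O(\delta)$ and the fact that $E_2=0$ in the slabs of type $b$. Since $P=O(\delta)$, we get $\int|\dot p_1+kp_1|=O(\delta)$, and so
\begin{equation}\label{eq:speed}
p_1(t)=e^{-kt}v_1(0)+O(\delta).
\end{equation}
For small $\delta$, both $p_1$ and $v_1$ thus lie in the open interval $(u_-,3u)$, and the total variation of $p_1$ is at most $3u$.

\emph{Step 5: Guidance.} For an integer $j'$, define
\begin{equation}\label{eq:xi}
\xi_1=\frac{X_2-\theta X_1}\ell-j'+\frac{jb}N,\qquad\xi_2=\frac\tau\ell\,(P-\theta),\qquad\lambda=\frac{X_1}\tau.
\end{equation}
Let $K_{b,j}$ be the set of initial states with $x\in[-u,u]^2$ and $v_1\in[u,2u]$ such that, for some $j'$, the expressions \eqref{eq:xi} with $(x,v)$ in place of $(X,p)$ satisfy $|\xi_1|,|\xi_2|\le\mu$. Take such a state and such a $j'$. By \eqref{eq:close}, $|\xi(0)|\le2\mu+O(\delta)$. Let $[0,T']\subset[0,T]$ be the maximal interval on which the solution stays in $\Omega$ and $|\xi_1|\le\frac1{16}$.

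The damping cancels in $\dot P=(\dot p_2-P\dot p_1)/p_1$. Thus \eqref{eq:comb} gives
\[
\dot\xi_1=\frac{p_1}\tau\,\xi_2+\frac{E_2-\theta E_1}\ell,\qquad
\dot\xi_2=-\frac{\mu}{\tau p_1}\,\big(g+(1+P^2)F-\tilde E_2+P\tilde E_1\big),\qquad
\dot\lambda=\frac{p_1}\tau\,\big(1+O(\delta\tau)\big).
\]
In a slab of type $b$, we have $\phi\equiv\xi_1+js/N$ modulo $1$, and $|\xi_1+js/N|\le\frac18$. So \eqref{eq:lens} applies, and $F$ is exactly affine in $\xi_1$:
\[
F=\frac{\Gamma_1u_-^2}{2\mu}\,\big(A(\lambda)\,\xi_1+B_0(\lambda)\big).
\]
Here $A$ and $B_0$ are the $1$-periodic functions that are given on $[0,1]$ by $A=N\tilde\chi(s)$ and $B_0=js\,\tilde\chi(s)+N\tilde\chi_b(s)$ with $s=N\lambda-b$. The formula for $F$ also holds in the other slabs, where both sides vanish because $|X-x|<d/8$. We have $A\ge0$, $\int_0^1A=1$, and $\int_0^1|B_0|\le3\mu$.

With $\lambda$ as the independent variable, we arrive at \eqref{eq:hill} with
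\[
\Gamma=\frac{\Gamma_1u_-^2\,(1+\theta^2)}{2p_1^2},\qquad B=B_0+\frac{2\mu g}{\Gamma_1u_-^2\,(1+\theta^2)},\qquad\int|e|\dd\lambda=O(\delta).
\]
The error $e$ has three sources, and by \eqref{eq:err} each contributes $O(\delta)$. The first consists of the terms with $E$ and $\tilde E$. The second is the replacement of $P^2$ by $\theta^2$, where $P^2-\theta^2=O(\delta\tau)$. The third is the factor $1+O(\delta\tau)$ in $\dot\lambda$, which multiplies terms whose absolute integral is $O(1/\tau)$.

By Step~4, $\Gamma$ lies in $[\Gamma_1u_-^2/(18u^2),\Gamma_1]$ and has total variation at most $6\Gamma_1u/u_-$. These bounds do not involve $\mu$. Lemma~\ref{lem:hill} therefore gives $|\xi|\le C_2\mu+O(\delta)$ on $[0,T']$, with $C_2\geq2$ depending only on $k,g,u,T$. Choose $\mu=1/(32C_2)$. For small $\delta$, we then have $|\xi|<\frac1{16}$. By \eqref{eq:close} and Step~4, the inequalities that define $\Omega$ are strict as well. Hence $T'=T$.

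By \eqref{eq:speed} and $v_2=O(\delta)$, the solution satisfies $|x_1|\le u+2u/k+O(\delta)$ and $|x_2|\le u+O(\delta)$ on $[0,T]$. So it stays in $\mathcal B$.

\emph{Step 6: Counting.} Each $K_{b,j}$ is a subset of $K$. Its positions fill a fraction of at least $\mu$ of the square $[-u,u]^2$, and its velocities fill an area of order $\ell/\tau\asymp\tau$. For small $\delta$, the slopes $\theta$ of different pairs $(b,j)$ differ by at least $\ell/\tau$, so the sets $K_{b,j}$ are disjoint. There are at least $\mu N^2$ pairs. By \eqref{eq:scales}, the total volume is at least a constant times $N^2\tau\asymp h^2\ell^{-3/2}$. Decreasing $c_1$ once more completes the proof.\qed

\end{document}
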